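\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{remark}{\bf Remark}

\begin{document}

\title{Link-Breaking Attacks on Distributed Averaging: A Counterexample and Two Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the main theorem of Khanafer, Touri, and Ba\c{s}ar on an adversary that delays consensus by breaking at most $\ell$ links at a time. The theorem cannot be proved at full strength, because its first assertion, that breaking the $\ell$ links of highest power dissipation is optimal, is false. Etesami has already given a counterexample to this rule. We give a short, exact one on four nodes, in which the rule earns less than a fraction $2/T$ of the achievable utility over a horizon $T$. We then prove the remaining assertions by a change of time: at almost every instant when an optimal adversary breaks fewer than $\ell$ links, either these links disconnect the graph or the nodes agree, and breaking $\ell$ links instead is also optimal. Finally, we prove the first assertion when the $\ell$ highest initial dissipations exceed the rest by a positive gap and $T$ is below an explicit multiple of that gap.
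\end{abstract}

\section{Introduction}
In distributed averaging, each node of a network moves its value toward those of its neighbors, and all values approach the initial mean. One way to measure the robustness of this process is to ask how much an adversary with limited resources can delay it.

Khanafer, Touri, and Ba\c{s}ar \cite{KTB} pose this question for an adversary that can break $\ell$ links at each instant. Their main result \cite[Thm~1]{KTB} asserts that a \emph{greedy} rule, which breaks the links dissipating the most power, is optimal. It also describes when an optimal adversary can leave part of its budget unused. Khanafer and Ba\c{s}ar \cite{KB} restate the result for a game between the adversary and a network designer. Etesami \cite[Appendix~II]{Etesami} shows that the rule, as stated for that game, is not optimal. His example is a weighted triangle, analyzed through effective resistances in discrete time and transferred to continuous time by a perturbation argument. He also proves that choosing the best fixed set of links is NP-hard in discrete time. Ron, Margaliot, and Branicky \cite{RMB} study best and worst switching between consensus protocols by relaxing the switched system to a bilinear one.

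Our aim was a simpler proof of \cite[Thm~1]{KTB}. No proof of the whole statement exists, so we settle its assertions one by one.
\begin{itemize}
\item Thm~\ref{thm:false} refutes the greedy rule directly in the model of \cite{KTB}. The discovery that the rule fails is Etesami's. Our example has unit weights, needs no approximation, and shows that the loss is unbounded. Unlike his, it relies on a bridge, which \cite{KTB} allows.
\item Thm~\ref{thm:budget} proves the assertions about unused budget, at almost every time, for every network, horizon, and kernel. The idea is that one spare link lets the adversary replay its own trajectory more slowly. No Taylor expansion or co-state is needed. We know of no earlier valid proof of these assertions.
\item Thm~\ref{thm:short} proves that the greedy rule is optimal on a short horizon, provided that its initial choice wins by a positive gap.
\end{itemize}
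The tools are classical. Thm~\ref{thm:budget} approximates an averaged control by fast switching \cite{Warga}, a device applied to consensus in \cite{RMB}. Thm~\ref{thm:short} replaces the first-order comparison of \cite{KTB} by an exact adjoint identity, of the kind that underlies the maximum principle. We prove both tools in the form we use.

Sect~\ref{sec:all} sets up the problem and treats arbitrary horizons. Sect~\ref{sec:short} treats short horizons, Sect~\ref{sec:num} works out an example, and Sect~\ref{sec:conc} concludes.

\section{Arbitrary Horizons: An Adversary That Breaks Links}\label{sec:all}
Let $\mathcal{G}=(\mathcal{N},\mathcal{E})$ be a connected undirected graph with $n$ nodes, $m$ links, and weights $a_e>0$. Fix a budget $1\le\ell\le m$ and a horizon $T>0$. For a link $e=(i,j)$, write $\nabla_e x=x_i-x_j$, and let $A_e$ be the symmetric matrix defined by
\[
q^TA_ex=-a_e(\nabla_eq)(\nabla_ex),\qquad q,x\in\mathbb{R}^n.
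\]
A \emph{strategy} is a measurable map $u:[0,T]\to\{0,1\}^{\mathcal{E}}$ with $N_u(t):=\sum_eu_e(t)\le\ell$. Link $e$ is broken when $u_e(t)=1$. The state is the absolutely continuous solution of
\begin{equation}\label{eq:dyn}
\dot x(t)=A(t)x(t),\qquad A(t)=\sum_e(1-u_e(t))A_e,\qquad x(0)=x_0.
\end{equation}
Given a positive integrable kernel $k$, the adversary maximizes
\[
J(u)=\int_0^Tk(t)\,|x(t)-\bar x|^2\,dt,
\]
where $|\cdot|$ is the Euclidean norm and every entry of $\bar x$ is the mean of $x_0$. Since $A(t)\bar x=0$, we may subtract $\bar x$ from the state and assume $\bar x=0$.

The power dissipation of link $e$ is $w_e(t)=a_e(\nabla_ex(t))^2$. By (\ref{eq:dyn}), almost everywhere (a.e.),
\begin{equation}\label{eq:diss}
\frac{d}{dt}|x(t)|^2=-2\sum_e(1-u_e(t))\,w_e(t)\le0.
\end{equation}
We call a strategy \emph{greedy} if, at almost every $t$, it breaks $\ell$ links with the highest values of $w_e(t)$ along its own trajectory. The three assertions of \cite[Thm~1]{KTB} are as follows.
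\begin{itemize}
\item[(A)] The optimal strategy is the greedy one.
\item[(B)] If an optimal strategy has $N_u(t)<\ell$, then $\mathcal{G}$ has a cut with fewer than $\ell$ links, or $x(t)=\bar x$.
\item[(C)] In both cases of (B), it is equally optimal to break $\ell$ links.
\end{itemize}
Changing $u$ on a null set does not change $J$, so these must be read as statements about almost every $t$. We begin with (A).

\begin{theorem}\label{thm:false}
Assertion (A) is false. Let $\mathcal{G}$ have the links $(1,2)$, $(2,3)$, $(3,4)$, $(2,4)$, all of weight $1$. Let $\ell=1$, $k\equiv1$, and $x_0=[c,1,-1,-c]^T$ with $c=1+\sqrt2$. Then there is exactly one greedy strategy $g$, up to null sets, and the strategy $v$ that always breaks $(1,2)$ satisfies
\[
J(g)<\frac{2}{T}\,J(v).
\]
In particular, $g$ is not optimal when $T\ge2$.
\end{theorem}
\begin{IEEEproof}
Let $g$ always break $(2,4)$. The remaining links form a path, whose matrix satisfies $Ax_0=-\lambda x_0$ with $\lambda=2-\sqrt2$. Hence $x(t)=\exp(-\lambda t)x_0$. The differences across the four links, in the order listed, are $\exp(-\lambda t)$ times
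\[
\sqrt2,\qquad 2,\qquad\sqrt2,\qquad 2+\sqrt2.
\]
The last is strictly the largest, so $g$ is greedy.

Let $u$ be any greedy strategy, and let $s$ be the largest time such that $u=g$ a.e.\ on $[0,s]$. The two states agree at time $s$. If $s<T$, then by continuity $(2,4)$ keeps the strictly highest dissipation under $u$ for a while after $s$, which contradicts the choice of $s$. Hence $u=g$ a.e.

Under $v$, node $1$ is isolated and keeps the value $c$. Therefore
\[
J(v)\ge c^2T,\qquad\text{whereas}\qquad J(g)<\frac{|x_0|^2}{2\lambda}=\frac{8+4\sqrt2}{4-2\sqrt2}=2c^2.
\]
\end{IEEEproof}

\begin{remark}
The construction extends to every $\ell$, $T$, and $k$. Take a path on $n=2\ell+2$ nodes, add the $\ell$ chords $(2,j)$ with $\ell+3\le j\le n$, and give every link the weight $a$. The vector with entries $x_i(0)=\cos\frac{(2i-1)\pi}{2n}$ is an eigenvector of the matrix of the path, with eigenvalue $-2a(1-\cos\frac{\pi}{n})$. Its consecutive differences $2\sin\frac{i\pi}{n}\sin\frac{\pi}{2n}$ are positive and peak at the middle link. Each chord spans that link and at least one more, so, as above, the only greedy strategy $g$ always breaks the chords. As $a\to\infty$, dominated convergence gives $J(g)\to0$, while isolating node $1$ earns at least $x_1(0)^2\int_0^Tk(t)\,dt$.
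\end{remark}

\begin{remark}
The argument of \cite{KTB} compares two strategies to first order on short intervals. It passes to longer times by replacing $\exp(tA/r)^r$ with $I+tA+\mathcal{O}(t^2/r^2)$ for large $r$. This is not valid, since $\exp(tA/r)^r=\exp(tA)$ for every $r$. Nor does a gain on two adjacent short intervals have to last until time $T$. Assertions (B) and (C) are derived there from the same comparison, so they also need a new proof.
\end{remark}

\begin{theorem}\label{thm:budget}
Assertions (B) and (C) are true. Let $u$ be optimal, and let $S=\{t\in[0,T]:N_u(t)<\ell\}$. For almost every $t\in S$, either the links broken at time $t$ contain a cut of $\mathcal{G}$, or $x(t)=\bar x$. Moreover, every strategy obtained from $u$ by breaking further links at times in $S$ is optimal. In particular, some optimal strategy breaks exactly $\ell$ links at all times.
\end{theorem}
\begin{IEEEproof}
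We first slow down the trajectory $x$ of $u$. Let $\mu$ denote Lebesgue measure, and let $\sigma$ be the inverse of the map
\[
s\mapsto s+\tfrac1m\,\mu(S\cap[0,s]),
\]
restricted to $[0,T]$. Then $\sigma(t)\le t$, with strict inequality whenever $\mu(S\cap[0,t])>0$, and hence at almost every $t\in S$. Let $\chi(t)=1$ if $\sigma(t)\in S$, and $\chi(t)=0$ otherwise. The map $\sigma$ is bi-Lipschitz with $\dot\sigma=1-\chi/(m+1)$ a.e., so $y(t):=x(\sigma(t))$ solves
\[
\dot y=By,\qquad B(t)=\Big(1-\frac{\chi(t)}{m+1}\Big)A(\sigma(t)),\qquad y(0)=x_0.
\]

Next, we show that the adversary can follow $y$ as closely as it likes by passing its spare break from link to link. Assign to the $m$ links disjoint subintervals of $[0,1)$ of length $1/(m+1)$. Let $\phi_e$ be the indicator of the interval of $e$, extended with period $1$. For $r\in\mathbb{N}$, define $u^r$ by
\[
1-u^r_e(t)=\big(1-\chi(t)\phi_e(rt)\big)\big(1-u_e(\sigma(t))\big).
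\]
This adds at most one link to those broken by $u(\sigma(t))$, and only when $\sigma(t)\in S$, so $u^r$ is a strategy. Its matrix $A^r$ and its state $x^r$ satisfy
\[
x^r(t)-y(t)=\int_0^tA^r(x^r-y)\,ds+\int_0^t(A^r-B)y\,ds.
\]
The last integral is a sum of $m$ terms $\int_0^t\big(\frac1{m+1}-\phi_e(rs)\big)f_e(s)\,ds$, where each $f_e$ is bounded and independent of $r$. These terms tend to $0$ uniformly in $t$ as $r\to\infty$. Indeed, the periodic factor is bounded and has mean zero, so the term is $\mathcal{O}(1/r)$ when $f_e$ is a step function, and step functions are dense in $L^1$. The matrices $A^r$ are uniformly bounded, so Gr\"onwall's inequality gives $x^r\to y$ uniformly. By the optimality of $u$,
\begin{equation}\label{eq:slow}
\int_0^Tk(t)|x(t)|^2dt\ \ge\ \lim_{r\to\infty}J(u^r)=\int_0^Tk(t)|x(\sigma(t))|^2dt.
\end{equation}

By (\ref{eq:diss}), $|x|$ is nonincreasing, so $|x(\sigma(t))|\ge|x(t)|$. Both sides are continuous and $k>0$, so (\ref{eq:slow}) forces equality for every $t$. Thus $|x|$ is constant on $[\sigma(t),t]$, an interval of positive length for almost every $t\in S$. Using (\ref{eq:diss}) again, we obtain
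\begin{equation}\label{eq:zero}
\nabla_ex(t)=0\quad\text{for every unbroken link $e$, for almost every $t\in S$.}
\end{equation}
At such a time, if the unbroken links connect all the nodes, then $x(t)=\bar x$. Otherwise the broken links, which number fewer than $\ell$, contain a cut. Finally, (\ref{eq:zero}) gives $A_ex(t)=0$ for each unbroken link. So $x$ still solves (\ref{eq:dyn}) when further links are broken at times in $S$, and $J$ is unchanged. Adding links in a fixed order until $\ell$ are broken gives the last claim.
\end{IEEEproof}

\begin{remark}
The proof also applies if only piecewise constant strategies are admitted, since $u^r$ is piecewise constant whenever $u$ is. By continuity, (\ref{eq:zero}) then holds at every $t\in S\cap(0,T)$ that is not a switching time. We do use the fact that \cite{KTB} puts no lower bound on the time between switches. We make no claim about (B) and (C) under the dwell-time assumption of \cite{KB}.
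\end{remark}

\section{Short Horizons: An Adversary That Follows the Dissipation}\label{sec:short}
We now recover (A) under two additional hypotheses. Define
\[
\alpha=\max_ea_e,\qquad d=\max_i\sum_{e\ni i}a_e,\qquad R=\max_ix_i(0)-\min_ix_i(0).
\]

\begin{theorem}\label{thm:short}
Let $F$ be a set of $\ell$ links. Suppose that
\[
\gamma:=\min_{e\in F}w_e(0)-\max_{e\notin F}w_e(0)>0\qquad\text{and}\qquad T<\frac{\gamma}{8\alpha dR^2},
\]
where an empty maximum is $0$. Then, for every kernel $k$ and up to null sets, the strategy $g$ that always breaks $F$ is both the only greedy strategy and the only optimal strategy.
\end{theorem}
\begin{IEEEproof}
Let $Q=[\min_ix_i(0),\max_ix_i(0)]^n$. The transition matrices of (\ref{eq:dyn}) are stochastic. Hence, under any strategy, a solution that starts in $Q$ stays in $Q$, and each of its entries moves with speed at most $dR$. For $q,z\in Q$, changing one factor at a time gives
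\begin{equation}\label{eq:pert}
\big|a_e(\nabla_eq)(\nabla_ez)-w_e(0)\big|\le2\alpha R\big(\|q-x_0\|_\infty+\|z-x_0\|_\infty\big).
\end{equation}
In particular, along every trajectory,
\begin{equation}\label{eq:drift}
|w_e(t)-w_e(0)|\le4\alpha dR^2t.
\end{equation}
The right side is less than $\gamma/2$, so $g$ is the only greedy strategy.

Let $B$ and $y$ be the matrix and the state of $g$, and let $A(\cdot)$ and $x$ be those of an arbitrary strategy $u$. Fix $t\le T$. For $0\le s\le t$, put
\[
q(s)=\exp((t-s)B)\,\frac{x(t)+y(t)}2,\qquad h_e(s)=a_e(\nabla_eq(s))(\nabla_ex(s)).
\]
Since $B$ is symmetric, $\frac{d}{ds}\,q^T(y-x)=q^T(B-A)x$. Integrating over $[0,t]$ gives
\begin{equation}\label{eq:adj}
\frac{|y(t)|^2-|x(t)|^2}{2}=\int_0^t\sum_e\big(g_e-u_e(s)\big)h_e(s)\,ds.
\end{equation}
We have $q(s)\in Q$, and the speed bound gives $\|q(s)-x_0\|_\infty\le dR(2t-s)$ and $\|x(s)-x_0\|_\infty\le dRs$. So (\ref{eq:pert}) yields $|h_e(s)-w_e(0)|\le4\alpha dR^2t<\gamma/2$. With $\theta=\min_{e\in F}w_e(0)-\gamma/2>0$, it follows that $h_e>\theta$ for $e\in F$ and $h_e<\theta$ for $e\notin F$. The integrand in (\ref{eq:adj}) equals
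\[
\sum_e\big(g_e-u_e(s)\big)\big(h_e(s)-\theta\big)+\theta\big(\ell-N_u(s)\big).
\]
Every term is nonnegative, and some term is positive unless $u(s)=g$. Thus $|y(t)|\ge|x(t)|$ for all $t$. If $u\ne g$ on a set of positive measure, the inequality is strict at $t=T$, hence also near $T$, and so $J(g)>J(u)$.
\end{IEEEproof}

\begin{remark}
Without either hypothesis, a greedy strategy $g$ still loses at most a quadratic term against any strategy $u$. Mark quantities along the two trajectories by superscripts. Greediness gives $\sum_e(1-g_e)w_e^g\le\sum_e(1-u_e)w_e^g$. By (\ref{eq:diss}), the derivative of $|x^u|^2-|x^g|^2$ is then at most $2\sum_e|w^g_e-w^u_e|$. The bound (\ref{eq:drift}) uses neither hypothesis, so $|x^u(t)|^2-|x^g(t)|^2\le8m\alpha dR^2t^2$.
\end{remark}

\section{Numerical Results}\label{sec:num}
The following example, computed in closed form, shows that the horizon in Thm~\ref{thm:short} has the right order in $\gamma$. Take the path on three nodes with
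\[
a_{12}=1,\qquad a_{23}=a=16+\gamma,\qquad x_0=[3,-1,-2]^T,
\]
where $0<\gamma\le1$, and let $\ell=1$ and $k\equiv1$. Then $w_{12}(0)=16$ and $w_{23}(0)=16+\gamma$.

Let $g$ always break $(2,3)$. Its state is $[1+2\exp(-2t),\,1-2\exp(-2t),\,-2]^T$, so $w_{12}$ decreases and $w_{23}$ increases. As in Thm~\ref{thm:false}, $g$ is the only greedy strategy. Let $v$ always break $(1,2)$. Then
\[
|x^g(t)|^2=6+8\exp(-4t),\qquad|x^v(t)|^2=\tfrac{27}2+\tfrac12\exp(-4at).
\]
For $T=1$, this gives $J(g)<8$ and $J(v)>13.5$, so (A) already fails on a path with two links.

For short horizons, consider $D=|x^v|^2-|x^g|^2$. We have $D(0)=0$ and $D'(0)=-2\gamma$. For $t\le1/100$ we have $4at<\ln2$, and hence
\[
D''(t)=8a^2\exp(-4at)-128\exp(-4t)>896.
\]
Thus $J(v)-J(g)\ge-\gamma T^2+\frac{448}{3}T^3$ for $T\le1/100$, and $g$ is not optimal at $T=\gamma/100$. On the other hand, $\alpha\le17$, $d\le18$, and $R=5$, so Thm~\ref{thm:short} shows that $g$ is optimal whenever $T<\gamma/61200$.

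\section{Conclusion}\label{sec:conc}
Of the three assertions in \cite[Thm~1]{KTB}, the two about unused budget hold at almost every time and follow from a change of time. The optimality of the greedy rule is false in general, and the rule can lose an arbitrarily large factor on four nodes. It is exactly optimal when its initial choice wins by a positive gap and the horizon is below an explicit multiple of that gap. We have not characterized optimal strategies on long horizons, and we do not claim that the supremum of $J$ is always attained there.

\end{document}
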